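# Fast and Stable Multiplication by Scaled Holonomic Matrices in Fixed Dimension, after Precomputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a holonomic array on $\mathbb Z^d\times\mathbb Z^d$, Pascal's triangle being the basic example. In this paper, we show that the $N\times N$ matrices obtained by restricting the array to cubes and applying arbitrary diagonal scalings can be multiplied by a vector in nearly linear time, after precomputation. We give two algorithms. The first is exact, is not claimed to be stable, and uses $O(N\log^{2d+1}N)$ operations. The second uses $O(N\log N\log^d(N/\varepsilon))$ operations. At unit roundoff $u$, its rowwise backward error is $\varepsilon+O(N^{1/2+\eta}\log^d(N/\varepsilon)\,u)$ for any fixed $\eta>0$, provided the second term is at most one. No constant depends on the scalings. The results extend to $q$-holonomic arrays when $q$ is not a root of unity of small order. They also cover polynomial transforms with arbitrary complex three-term recurrences at distinct complex nodes, and their inverses.

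## 1. Introduction

In this paper, we prove that the Pascal matrix belongs to a very large class of matrices that can be applied quickly and stably. The matrix $P_{ij}=\binom ij$ is a Toeplitz matrix scaled on both sides by factorials. The fast Fourier transform (FFT) therefore applies it in $O(n\log n)$ operations, but the scaling ruins the accuracy. Potter and Duraiswami [24] replaced this method by an $O(n\log^2n)$ recursion, and showed experimentally that it is stable for the normalization $Q_{ij}=2^{-i}\binom ij$. Their recursion relies on the rows being convolution powers. It leaves open which other arrays, and which other normalizations, have fast and stable algorithms.

Our answer includes every holonomic array, in any fixed number of indices, under every normalization. Let $a$ be holonomic on $\mathbb Z^d\times\mathbb Z^d$, let $N=n^d$, and let
$$A=D_1\,\big(a(i,j)\big)_{i,j\in\{0,\dots,n-1\}^d}\,D_2$$
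with arbitrary diagonal $D_1,D_2$. After precomputation:

- $Ax$ can be computed exactly in $O(N\log^{2d+1}N)$ operations.
- A second algorithm, with $O(N\log N\log^d(N/\varepsilon))$ floating point operations on mantissas of $O(\log(N/\varepsilon))$ bits, returns $(A+\Delta)x$. Each row of $\Delta$ has norm at most $\varepsilon$ times that of the same row of $A$.

The constants depend only on $a$ and $d$. The precomputation is polynomial, in the sense made precise in Theorem 7, but it is not nearly linear. To our knowledge, the second statement is new even for $d=1$. For $d\ge2$ we know of no earlier nearly linear algorithm for general holonomic arrays, stable or not.

The class contains the matrices of Bézier subdivision on simplices, Cartesian translation operators of the fast multipole method, and matrices whose entries are binomial multisums. Our proofs use only a rank inequality, which diagonal scaling preserves. The same inequality holds for discrete polynomial transforms, which [24] proposes as future work.

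Section 2 defines this inequality, and Section 3 reviews earlier algorithms and two known tools. Section 4 derives both algorithms from the inequality. Sections 5 and 6 verify it for holonomic arrays and for polynomial transforms.

## 2. Notation

We write $[k]=\{0,\dots,k-1\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The dimension $d$ is fixed, $n\ge2$, and $N=n^d$. The matrix $A$ has rows indexed by $[n]^d$ and columns indexed by a set $J$ with $|J|\le N$. Its submatrices are written $A[B,T]$. A *cube of side $k$* is the intersection of $[n]^d$ with a translate of $[k]^d$.

An *operation* is an addition or a multiplication by a precomputed complex constant. For rounding errors we use the standard model [16], with unit roundoff $u$ and without overflow or underflow.

Each column $j$ carries a *node* $z_j\in\mathbb C^d$. For $T\subseteq J$, let
$$H_T(k)=\operatorname{rank}\big(z_j^\gamma\big)_{|\gamma|<k;\ j\in T},$$
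where $\gamma\in\mathbb N^d$ and $|\gamma|$ is its total degree. Note that $H_T(k)\le k^d$.

**Definition.** Let $r$ be a positive integer. The matrix $A$ has *growth at most $r$* if, for every cube $B$ of side $k\le n$ and every $T\subseteq J$,
$$\operatorname{rank}\big(A_{ij}z_j^\gamma\big)_{(i\in B,\ |\gamma|<k);\ j\in T}\ \le\ r\,H_T(k).\tag{1}$$

**Note (scaling).** If $A$ has growth at most $r$, then so does $D_1AD_2$ for all diagonal $D_1,D_2$.

**Example.** For $P$, take $z_j=j$. If $m$ is the largest index in $B$, then $\binom ij=\binom mj\prod_{l=i+1}^m(1-j/l)$ for $i\in B$. Each row in (1) is thus $\binom mj$ times a polynomial of degree less than $2k$. Since $H_T(k)=\min(k,|T|)$, the growth is at most $2$.

A *dyadic box* is a set $\Gamma=[w_1]\times\dots\times[w_d]$ in which every $w_l$ is a power of two.

**Lemma 1.** *Let $T\neq\emptyset$, and let $s,t$ be positive integers.*

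*(a) $H_T(ts)\le t^dH_T(s)$.*

*(b) There is a dyadic box $\Gamma$ whose monomials have degree less than $s$, are linearly independent on the nodes of $T$, and satisfy $H_T(s)\le2(1+\log_2s)^{d-1}|\Gamma|$.*

*Proof.* Order the monomials by degree, and then lexicographically. Call $\gamma$ *standard* if $z^\gamma$ is not a combination of earlier monomials on the nodes of $T$. The standard monomials are independent, and $H_T(k)$ of them have degree less than $k$. A relation can be multiplied by a monomial, so the standard exponents are closed under decreasing coordinates.

For (a), the map $\gamma\mapsto\lfloor\gamma/t\rfloor$ sends standard exponents of degree less than $ts$ to standard exponents of degree less than $s$. It is at most $t^d$-to-one.

For (b), assign to each standard $\gamma$ with $|\gamma|<s$ the dyadic box with $w_l\le\gamma_l+1<2w_l$. This box consists of standard exponents of degree less than $s$, and it is assigned to at most $\prod_lw_l$ exponents. There are at most $(1+\log_2s)^{d-1}$ choices of $w_1,\dots,w_{d-1}$. For each choice, the sizes of the assigned boxes are distinct powers of two, so they sum to at most twice the largest. Let $\Gamma$ be the largest assigned box. ∎

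## 3. Prior Art

### 3.1 Exact Algorithms

The Toeplitz method for $P$ goes back to Aho, Steiglitz and Ullman [1]. Driscoll, Healy and Rockmore [12] gave $O(n\log^2n)$ algorithms for three-term recurrences. De Sa et al. [10] extended these to bounded recurrence width and to quasiseparable displacement structure, and explicitly left stability for future work. These methods use recurrences in one index. In several variables, the closest result to our exact algorithm is the nearly linear multipoint evaluation, after precomputation, of van der Hoeven and Lecerf [18].

### 3.2 Stable Algorithms

Tuning the scaling does not rescue the Toeplitz method. In [24] it loses all digits before $n=100$, and a recent version for Bézier subdivision is recommended only up to about $n=50$ [27]. Stable polynomial multiplication [6, 17] bounds errors relative to Newton polygons, which can greatly exceed the terms being summed. Imbach and Moroz [19] treat badly scaled univariate polynomial evaluation, and Tygert [25] treats real symmetric three-term recurrences.

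Our recursion has the shape of a butterfly algorithm [21, 23]. The usual analysis of such algorithms proves that certain blocks have low numerical rank, using analytic properties of the kernel [8]. We use no such estimates. Our interpolation matrices are sparse but need not have any block structure.

### 3.3 Two Known Tools

The first tool is a form of the radial isotropic position of Barthe [3] and Forster [14]; see [11] for algorithms. We include short proofs of both tools in the forms that we need.

**Lemma 2.** *Suppose that a finite family of vectors $p_j$ is a disjoint union of at most $\mu$ linearly independent families. Then there is an invertible $Y$ such that the unit vectors $g_j=Yp_j/\|Yp_j\|$ satisfy $\sum_jg_jg_j^*\preceq3\mu I$.*

*Proof.* Start with $Y=I$. Let $\Phi\in(0,1]$ be the product, over the independent families, of the Gram determinants of their vectors $g_j$. While the conclusion fails, choose a unit vector $y$ with $\sum_j|y^*g_j|^2\ge2\mu$, and replace $Y$ by $(I-\frac14yy^*)Y$.

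Since $(I-\frac14yy^*)^2=I-\frac7{16}yy^*$, each Gram determinant is multiplied by at least $9/16$ before renormalization. Renormalization divides $\Phi$ by $\prod_j(1-\frac7{16}|y^*g_j|^2)\le e^{-7\mu/8}$. So $\Phi$ grows by a factor of at least $(9e^{7/8}/16)^\mu>4/3$, and the process stops. ∎

The second tool is column subset selection by the barrier method of Batson, Spielman and Srivastava [4]; compare [2].

**Lemma 3.** *Let $D\ge1$ and $M\ge8D$ be integers, and let $F$ have at most $M$ columns and rank at most $D$. Then $F=F[:,S]\,\Lambda$ for some $S$ and $\Lambda$ with $|S|\le8D$ and $\|\Lambda\|^2\le M/D$.*

*Proof.* Only the row space of $F$ matters. We may therefore assume that its columns $f_j$ satisfy $\sum f_jf_j^*=I$ in dimension at most $D$. Put $G=\sum_{j\in S}f_jf_j^*$ and $b_m=(m/4-D)/M$. For $m=0,\dots,8D$ we maintain
$$|S|\le m,\qquad G\succ b_mI,\qquad\operatorname{tr}(G-b_mI)^{-1}\le M.$$
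The empty set works for $m=0$.

For the next step, let $K_0=(G-b_mI)^{-1}$ and $K=(G-b_{m+1}I)^{-1}$. Since $G-b_mI\succeq I/M$, we have $K_0\preceq K\preceq\frac43K_0$. If $\operatorname{tr}K\le M$, keep $S$. Otherwise, $(\operatorname{tr}K)^2\le D\operatorname{tr}K^2$ gives $\operatorname{tr}K\le(D/M)\operatorname{tr}K^2$, and hence
$$\sum_{j\notin S}f_j^*K^2f_j=(1-b_{m+1})\operatorname{tr}K^2-\operatorname{tr}K\ge\Big(1-\frac{m+1}{4M}\Big)\operatorname{tr}K^2\ge\tfrac34\operatorname{tr}K^2.$$
Also $\sum_{j\notin S}(1+f_j^*Kf_j)\le M+\operatorname{tr}K\le3M$. So some $j\notin S$ satisfies
$$\frac{f_j^*K^2f_j}{1+f_j^*Kf_j}\ge\frac{\operatorname{tr}K^2}{4M}\ge\frac{\operatorname{tr}KK_0}{4M}=\operatorname{tr}K-\operatorname{tr}K_0.$$
By the Sherman–Morrison formula, adding $j$ to $S$ restores the trace bound.

At the end $G\succ(D/M)I$. Take $\Lambda=F[:,S]^*G^{-1}F$. ∎

## 4. Recursive Algorithms

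As in [24], we split the rows and replace the input by a shorter vector for each part. Convolution is no longer available for this purpose, so we construct the shortening maps from (1). Throughout this section, $A$ has growth at most $r$.

**Definition.** A *reduction* of $T\subseteq J$ for a cube $B$ is a subset $S\subseteq T$ together with a matrix $C$ such that $A[B,T]=A[B,S]\,C$.

Both of our reductions begin with the same partition of $T$, which depends on positive integers $s$ and $\mu$. Let $p_j=(z_j^\gamma)_{|\gamma|<s}$, a nonzero vector. Let $I_1$ index a maximal independent family among the $p_j$ with $j\in T$. Let $I_2$ index a maximal independent family among the rest, and so on, with empty sets once $T$ is exhausted. Each family spans all later vectors, and $s^d\ge|I_1|\ge|I_2|\ge\cdots$.

The *groups* are $T_m=I_{m\mu+1}\cup\dots\cup I_{(m+1)\mu}$ for $m\ge0$. We have $H_{T_m}(s)=|I_{m\mu+1}|$, which is at most $|T_{m-1}|/\mu$ when $m\ge1$. Therefore
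$$\sum_mH_{T_m}(s)\le s^d+|T|/\mu.\tag{2}$$

### 4.1 A Stable Reduction

We interpolate a slightly larger space than necessary, and use the extra room to damp the coefficients by powers of inner products. Peak functions and powers are used in a related way in the study of Fekete points [5, 20]. Here Lemma 2 supplies the peak functions, with no assumption on the nodes or the scaling.

**Lemma 4.** *Let $R,s,t$ be positive integers, let $B$ be a cube of side $k=ts\le n$, and let $|T|\le16r(Rk)^d$. Put $\mu=16r(Rt)^d$ and $\kappa=(8R^d)^{1/2}$. Then there are a reduction $(S,C)$ of $T$ for $B$, and a matrix $\tilde C$ obtained by setting entries of $C$ to zero, such that*
$$|S|\le16rk^d,\qquad\|C\|\le\kappa,\qquad\|C-\tilde C\|\le2^{-t}\sqrt N\,\kappa,$$
*and every row and column of $\tilde C$ has at most $12\mu$ nonzero entries.*

*Proof.* Apply Lemma 2 to each group, and place different groups in mutually orthogonal spaces. This gives unit vectors $g_j$ with $\sum_{j\in T}g_jg_j^*\preceq3\mu I$. Define
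$$f_j=A[B,j]\otimes g_j^{\otimes t}.$$

Within a group, $f_j$ is a nonzero multiple of $A[B,j]\otimes(Yp_j)^{\otimes t}$. Each coordinate of the latter is some $A_{ij}$, $i\in B$, times a polynomial in $z_j$ of degree less than $k$. By (1), Lemma 1(a) and (2), the rank of all the $f_j$ is at most
$$r\sum_mH_{T_m}(ts)\le rt^d\big(s^d+|T|/\mu\big)\le2rk^d.$$

Lemma 3, with $D=2rk^d$ and $M=16r(Rk)^d$, gives $|S|\le16rk^d$ and $\|\Lambda\|\le\kappa$ such that $f_j=\sum_{w\in S}\Lambda_{wj}f_w$. Apply $I\otimes(g_j^*)^{\otimes t}$ to this identity. The result is
$$A[B,j]=\sum_{w\in S}C_{wj}\,A[B,w],\qquad C_{wj}=\Lambda_{wj}\,(g_j^*g_w)^t,$$
so $(S,C)$ is a reduction. Moreover $C=E_S^*(\Lambda\otimes I)E_T$, where $E_S$ and $E_T$ are the isometries $e_j\mapsto e_j\otimes\bar g_j^{\otimes t}$ on $\mathbb C^S$ and $\mathbb C^T$. Hence $\|C\|\le\kappa$.

Let $\tilde C$ keep the entries with $|g_j^*g_w|>1/2$. The sum of $|g_j^*g_w|^2$ over either index is at most $3\mu$, which gives the sparsity bound. Finally, $\|C-\tilde C\|\le2^{-t}\|\Lambda\|_F\le2^{-t}\sqrt N\kappa$. ∎

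### 4.2 An Exact Reduction

Call $X\subseteq J$ *poised* for a dyadic box $\Gamma$ if $(z_j^\gamma)_{\gamma\in\Gamma,\,j\in X}$ is square and nonsingular. We use the transposition principle [7]: an algorithm for a $p\times p'$ matrix yields one for its transpose, at a cost within a constant factor plus $O(p+p')$. The Hankel identity in the next proof is a familiar device [9].

**Lemma 5.** *If $X$ is poised for $\Gamma$, there are polynomials $\ell_j$ with exponents in $\Gamma+\Gamma$ such that $\ell_j(z_i)=\delta_{ij}$ for $i,j\in X$. They can be chosen so that forming $\sum_jc_j\ell_j$ from $c$ takes $O(|\Gamma|\log^2(2|\Gamma|))$ operations. A polynomial with exponents in $\Gamma+\Gamma$ can be evaluated on $X$ within the same bound.*

*Proof.* For $|\Gamma|=1$, take $\ell_j=1$. Otherwise halve every side longer than one. This gives a box $\Gamma'$ of which $\Gamma$ is a disjoint union of $m$ translates, with $2\le m\le2^d$.

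The Laplace expansion of the determinant along these translates has a nonzero term. That term partitions $X$ into sets $X_1,\dots,X_m$, each poised for $\Gamma'$. Let $\chi_c$ have exponents in $\Gamma$ and agree on $X$ with the indicator of $X_c$. For $j\in X_c$, put $\ell_j=\chi_c\ell_j'$, where $\ell_j'$ is constructed recursively for $X_c$.

In a variable whose side is $w>1$, the degree is at most $(w-1)+2(w/2-1)\le2(w-1)$. For $w=1$ it is zero. Forming a combination takes $m$ recursive calls and $m$ FFT multiplications of size $O(|\Gamma|)$, which gives the cost.

For evaluation, let $\sigma_\gamma=\sum_{i\in X}z_i^\gamma$. Then
$$\pi(z_j)=\sum_{i\in X}\ell_j(z_i)\pi(z_i)=\sum_{\alpha,\beta}(\ell_j)_\alpha\,\sigma_{\alpha+\beta}\,\pi_\beta.$$
This is a multilevel Hankel product, computed by FFT, followed by the transpose of the first algorithm. ∎

**Lemma 6.** *Let $B$ be a cube of side $k=2s\le n$, and put $\mu=2^{d+3}r\lceil\log_2n\rceil^{d-1}$. Every $T$ has a reduction $(S,C)$ for $B$ with $|S|\le2\mu s^d$, such that $C$ can be applied exactly in $O(\mu|T|\log^2N)$ operations.*

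*Proof.* It suffices to show that, while $|T|>2\mu s^d$, we can remove some columns at a cost of $O(\mu\log^2N)$ per column removed.

Some group has a last family more than half as large as its first. Otherwise $|I_{m\mu+1}|\le2^{-m}s^d$ for all $m$, and then $|T|\le2\mu s^d$. Call the families of this group $I'_1,\dots,I'_\mu$, and let $\Gamma$ be the box that Lemma 1(b) gives for $I'_\mu$.

A polynomial of degree less than $s$ that vanishes on some $I'_c$ also vanishes on $I'_\mu$. So the monomials of $\Gamma$ are independent on every $I'_c$, and each $I'_c$ contains a set $X_c$ poised for $\Gamma$. Let $X=X_1\cup\dots\cup X_\mu$. On the columns $X$, the rank in (1) is at most
$$2^dr|I'_1|\le2^{d+1}r|I'_\mu|\le2^{d+2}r(\log_2k)^{d-1}|\Gamma|\le\mu|\Gamma|/2=|X|/2.$$

Hence the kernel contains a vector $\lambda\in\mathbb C^X$ with at least $|X|/2$ nonzero entries. It satisfies
$$\sum_{j\in X}A_{ij}\lambda_j\pi(z_j)=0\qquad(i\in B,\ \deg\pi<k).\tag{3}$$
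For some $c$, the set $X'=\{j\in X_c:\lambda_j\ne0\}$ has at least $|\Gamma|/2$ elements.

Given $x\in\mathbb C^T$, use Lemma 5 for $X_c$ to form $\pi=\sum_{j\in X'}(x_j/\lambda_j)\ell_j$, which has degree less than $k$. Evaluate it on $X_1,\dots,X_\mu$, and set $x_j\gets x_j-\lambda_j\pi(z_j)$ for $j\in X$. By (3), $A[B,T]x$ is unchanged. The new vector vanishes on $X'$, so we remove $X'$ from $T$. The cost is $O(\mu|\Gamma|\log^2N)$. ∎

### 4.3 The Recursion

Given integers $R,t\ge2$, let $L\ge0$ be least with $tR^L\ge n$. Subdivide $[tR^L]^d$ repeatedly by the factor $R$, down to side $t$. Intersect the pieces with $[n]^d$ and discard the empty ones. Every cube below the root has side $k<n$, and there are $O(N/k^d)$ cubes of that side.

Assign the column set $J$ to the root. For a cube $B$ with parent $B'$, precompute a reduction $(J_B,C_B)$ of $J_{B'}$ for $B$.

> **Algorithm 1.** Compute $y=Ax$.
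>
> 1. Set $x_{\rm root}\gets x$.
> 2. For each other cube $B$, from the top down, set $x_B\gets C_Bx_{B'}$.
> 3. For each leaf $B$, set $y[B]\gets A[B,J_B]\,x_B$.

Let $i$ lie in the leaf $B$, and let $C_1,\dots,C_L$ be the matrices on the path from the root to $B$. By induction,
$$A[i,J]=A[i,J_B]\,C_L\cdots C_1,\tag{4}$$
so the algorithm is correct.

**Theorem 7 (Main theorem).** *Fix $d\ge1$ and $\eta>0$, and let $A$ have growth at most $r$. All constants below depend only on $d$ and $\eta$.*

*(a) $Ax$ and $A^\top x$ can be computed exactly in $O(r^2N\log^{2d+1}N)$ operations.*

*(b) For $0<\varepsilon\le1/2$, there are algorithms for $Ax$ and $A^\top x$ with $O(r^2N\log N\log^d(N/\varepsilon))$ operations and the following property. For a suitable constant $c$, suppose that*
$$\omega=c\,r^{3/2}N^{1/2+\eta}\log^d(N/\varepsilon)\,u\le1.$$
*Then the floating point result is $(A+\Delta)x$, respectively $(A+\Delta)^\top x$, where $\Delta$ may depend on $x$ and*
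$$\|\Delta[i,J]\|\le(\varepsilon+\omega)\,\|A[i,J]\|\qquad\text{for every row }i.$$

*(c) Given $A$, the nodes and $r$, the algorithms in (a) can be constructed with $N^{O(1)}$ field operations and zero tests. For Gaussian rational data, those in (b) can be constructed deterministically in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* (a) Take $R=t=2$ and use Lemma 6. A cube of side $k$ receives $O(\mu k^d)$ columns from its parent, so each level costs $O(\mu^2N\log^2N)$. There are $O(\log N)$ levels, and the leaves cost $O(\mu N)$. Since $\mu=O(r\log^{d-1}N)$, the bound follows. The transposition principle handles $A^\top$.

(b) Take $R=\lceil8^{1/\eta}\rceil$ and $\kappa=(8R^d)^{1/2}$. Whenever $L\ge1$, we have $R^L<Rn/t$ and $8^{L/2}\le(Rn)^{\eta/2}$. Thus
$$(L+1)\kappa^L\le c_1N^{1/2+\eta}t^{-d/2}\tag{5}$$
for a constant $c_1\ge1$ independent of $t$. Let $t$ be the least even integer with $2^t\ge2c_1N^{1+\eta}/\varepsilon$, so that $t=\Theta(\log(N/\varepsilon))$. If $L=0$, then $N\le t^d$ and the ordinary dense product meets both bounds. Assume $L\ge1$.

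Use the reductions of Lemma 4, whose size hypothesis holds at the root and passes from parent to child. Run Algorithm 1 with $\tilde C_B$ in place of $C_B$. For $A^\top$, apply the transposed factors in reverse order. A matrix $\tilde C_B$ has $O(r\mu k^d)$ nonzero entries, and $\mu=O(rt^d)$. So each level costs $O(r^2t^dN)$, and the leaves cost $O(rt^dN)$.

In either direction, every inner product has $O(\mu)$ terms. By the backward error bound for inner products [16, Ch. 3], the computed result is exact for factors whose entries have relative perturbations $O(\mu u)$. This includes the rounding of the stored constants. The bound requires $\mu u$ to be small, which follows from (5) and $\omega\le1$ if $c$ is large.

Every row and column of $\tilde C_B$ has Euclidean norm at most $\kappa$, and hence $\ell_1$ norm at most $\sqrt{12\mu}\,\kappa$. It follows that $\|\,|\tilde C_B|\,\|\le\sqrt{12\mu}\,\kappa$. Each perturbed factor is therefore within $\delta\kappa$ of $C_B$, where
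$$\delta=2^{-t}\sqrt N+c_2\mu^{3/2}u$$
for a constant $c_2$. The row $A[i,J_B]$ has relative perturbation at most $\delta$.

By (5) and the choice of $t$, we have $2(L+1)\kappa^L\delta\le\varepsilon+\omega$ if $c$ is large. In particular, $(L+1)\delta\le1$. Comparing with (4),
$$\|\Delta[i,J]\|\le\big((1+\delta)^{L+1}-1\big)\kappa^L\|A[i,J_B]\|\le(\varepsilon+\omega)\|A[i,J]\|.$$

(c) We may assume $r\le N$. The construction in (a) uses Gaussian elimination, polynomial arithmetic, and the partitions in Lemma 5. Those partitions are found in polynomial time by matroid partitioning [13].

In (b), each reduction depends only on the original data and an index set, so bit lengths do not accumulate between levels. In Lemma 2, the matrix $\sum g_jg_j^*$ is rational, and the initial $\Phi$ is a positive rational of polynomial length. There are thus polynomially many steps. At each step, symmetric elimination either verifies the conclusion or finds a vector with Rayleigh quotient above $3\mu$. Rounding its direction to $O(\log N)$ bits keeps the quotient above $2\mu$, and $yy^*$ is then rational. Hence the bit length of $Y$ grows only additively.

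The tensors $f_j$ are never formed. Since $t$ is even, their Gram matrix
$$f_w^*f_j=\big(A[B,w]^*A[B,j]\big)(g_w^*g_j)^t$$
is rational and has polynomial bit length. The orthogonal projector onto its range has the same row space as the matrix $(f_j)$, and its columns satisfy the normalization of Lemma 3 on that range. We run Lemma 3 on these columns in exact rational arithmetic. ∎

**Note (componentwise bounds).** Let $w$ be a vector of powers of two. Apply (b) to $A\operatorname{diag}(w)$, with input $(x_j/w_j)_j$. For every $x$ with $|x|\le w$, the computed $\hat y$ satisfies
$$|\hat y-Ax|\le\sqrt N(\varepsilon+\omega)\,|A|\,w$$
entrywise. If the magnitudes of the inputs are known in advance, this has the form of the error bound for De Casteljau's algorithm, however widely those magnitudes vary.

## 5. Holonomic Matrices

In this section we prove (1) for holonomic arrays. The difficulty is that (1) concerns every set $T$ of columns, including sets on which the recurrences of the array degenerate.

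Fix nonzero complex numbers $q_1,\dots,q_\nu$. For $p\in\mathbb Z^\nu$, let $\zeta_l(p)=p_l$ if $q_l=1$, and $\zeta_l(p)=(q_l^{p_l}-1)/(q_l-1)$ otherwise. Let $\Pi_k$ be the space of functions on $\mathbb Z^\nu$ that are polynomials of degree less than $k$ in each $\zeta_l$. This space is translation invariant.

**Definition.** For $a:\mathbb Z^\nu\to\mathbb C$, let
$$W_k=\operatorname{span}\{\,p\mapsto\pi(p)\,a(p+\delta):\ \pi\in\Pi_k,\ \delta\in[k]^\nu\,\}.$$
The array $a$ is *holonomic with bound $h\in\mathbb N$* if $\dim W_k\le hk^\nu$ for all $k$.

This is the usual definition by Bernstein dimension. It gives holonomic arrays when all $q_l=1$ [28], and $q$-holonomic arrays when all $q_l=q\ne1$ [15]. We assume that
$$\text{no }q_l\text{ is a root of unity of order between }2\text{ and }n-1.\tag{6}$$
For $k\le n$, restriction from $\Pi_k$ to any translate of $[k]^\nu$ is then a bijection onto the functions on that translate.

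**Lemma 8.** *Let $a$ be holonomic with bound $h$, and assume (6). For every $k\le n$ and every finite $Z\subset\mathbb Z^\nu$,*
$$\dim W_k|_Z\le2^{\nu+2}h\,\dim\Pi_k|_Z.$$

*Proof.* We separate many translates of a subset of $Z$ by polynomials. Each translate then contributes independent functions to a translate of $W_{2k}$. The count of common zeros below is in the spirit of [22].

Choose $X\subseteq Z$ with $|X|=\dim W_k|_Z$, and functions $f_x\in W_k$ with $f_x(x')=\delta_{xx'}$ for $x,x'\in X$. We may assume $X\ne\emptyset$. Put $H=\dim\Pi_k|_X\ge1$. We choose shifts $v_m\in[k]^\nu$ successively for $m=0,\dots,\lfloor k^\nu/(2H)\rfloor$.

Let $\mathcal I_m\subseteq\Pi_k$ consist of the functions that vanish on $X+v_l$ for all $l<m$. By translation invariance, $\dim\mathcal I_m\ge k^\nu-mH\ge k^\nu/2$. Restriction to $x+[k]^\nu$ is injective, so at most half the points of that box are common zeros of $\mathcal I_m$. By averaging, there is a $v_m\in[k]^\nu$ for which
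$$X_m=\{x\in X:\ x+v_m\text{ is not a common zero of }\mathcal I_m\}$$
has at least $|X|/2$ elements.

For $x\in X_m$, choose $\pi_{m,x}\in\mathcal I_m$ with value $1$ at $x+v_m$, and put
$$\varphi_{m,x}(p)=\pi_{m,x}(p)\,f_x(p-v_m).$$
For $x'\in X$, this function vanishes at $x'+v_l$ if $l<m$, and equals $\delta_{xx'}$ at $x'+v_m$. The evaluation matrix is triangular with unit diagonal, so the $\varphi_{m,x}$ are linearly independent. There are at least $k^\nu|X|/(4H)$ of them.

Each is a combination of functions $\pi(p)a(p+\delta)$ with $\pi\in\Pi_{2k}$ and $-k<\delta_l<k$. They therefore lie in one translate of $W_{2k}$. Hence $k^\nu|X|/(4H)\le h(2k)^\nu$, and $H\le\dim\Pi_k|_Z$ finishes the proof. ∎

**Theorem 9.** *Let $\nu\ge2d$, let $a$ be holonomic on $\mathbb Z^{\nu-2d}\times\mathbb Z^d\times\mathbb Z^d$ with bound $h\ge1$, and assume (6). Take any parameter $b\in\mathbb Z^{\nu-2d}$, any offset $i_0\in\mathbb Z^d$, any set $J\subset\mathbb Z^d$ of at most $N$ points, and any diagonal $D_1,D_2$. Then*
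$$A=D_1\big(a(b,i_0+i,j)\big)_{i\in[n]^d,\ j\in J}\,D_2$$
*has growth at most $r=2^{\nu+2}d^dh$. Theorem 7 therefore applies uniformly in $b$, $i_0$, $J$, $D_1$ and $D_2$.*

*Proof.* We may omit $D_1$ and $D_2$. Let $z_j$ consist of the last $d$ functions $\zeta_l$, evaluated at $j$. For a cube $B\subseteq i_1+[k]^d$ and a set $T\subseteq J$, put $Z=\{(b,i_0+i_1)\}\times T$. Every row in (1) is the restriction to $Z$ of a function in $W_k$.

On $Z$, the elements of $\Pi_k$ are polynomials in $z_j$ of total degree less than $dk$. By Lemma 1(a), $\dim\Pi_k|_Z\le H_T(dk)\le d^dH_T(k)$. Now apply Lemma 8. ∎

This proves the statements of the introduction: use $\varepsilon/2$ in Theorem 7(b), and choose $u$ so that $\omega\le\varepsilon/2$.

Proper hypergeometric terms and their terminating multisums are holonomic [26], and so are their $q$-analogues [15]. For several matrices of interest, a uniform bound can be read from a generating function.

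**Lemma 10.** *Let $F_1,F_2$ be polynomials of degree at most $e$ in each of $\nu$ variables, with $F_2(0)=1$, and let $\beta\in\mathbb C$. The coefficients of $F=F_1F_2^\beta$, extended by zero to $\mathbb Z^\nu$, form a holonomic array with all $q_l=1$ and bound $(e\nu+1)^\nu$.*

*Proof.* Put $\theta_l=x_l\,\partial/\partial x_l$. A translate of $W_k$ is spanned by the coefficient arrays of $x^\delta\theta^\gamma F$ with $\gamma,\delta\in[k]^\nu$. Each of these series is $F_2^{\beta-\nu(k-1)}$ times a polynomial of degree less than $(e\nu+1)k$ in each variable. ∎

**Example (Bézier simplices).** Let $\phi_0,\dots,\phi_d$ be polynomials of bounded degree in $y=(y_1,\dots,y_d)$. The coefficient of $w^mx^\alpha$ in
$$\frac1{(1-w\phi_0(y))\prod_{l=1}^d(1-wx_l\phi_l(y))}$$
is $\phi_0^{m-|\alpha|}\prod_l\phi_l^{\alpha_l}$ for $|\alpha|\le m$. Up to transposition and multinomial scalings, its coefficients in $y$ form the matrix that reparametrizes a Bézier simplex of degree $m$ by the barycentric map $\phi$. Affine $\phi_l$ give subdivision. Our bounds are uniform in the coefficients of $\phi$.

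**Example (multipole translation).** For a real vector $c\ne0$, the Cartesian multipole-to-local operator for the Laplace kernel consists of the Taylor coefficients of $|c+x-y|^{-1}$. Lemma 10 applies with $\beta=-1/2$. The bounds are uniform in $c$ and in the normalization of the expansions.

## 6. Discrete Polynomial Transforms

For $d=1$, the recurrence coefficients may be arbitrary numbers, and inverses are covered as well.

**Theorem 11.** *Let $Z$ be diagonal with distinct complex entries $z_j$. Let $K\in\mathbb C^{n\times n}$ be such that every submatrix strictly above or strictly below the diagonal has rank at most $\sigma$. If $A\in\mathbb C^{n\times n}$ and $KA-AZ$ has rank at most $\rho$, then $A$ has growth at most $1+2\sigma+\rho$. So does $A^{-\top}$ when it exists.*

*Proof.* Let $V$ be the span of the rows of $A$ in an interval $B$ of length at most $k$. The block $K[B,B^c]$ has rank at most $2\sigma$. So $VZ\subseteq V+U$ for a space $U$ of dimension at most $2\sigma+\rho$. By induction,
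$$V+VZ+\dots+VZ^{k-1}\subseteq V+U+UZ+\dots+UZ^{k-2}.$$
The rank in (1) is thus at most $\min((1+2\sigma+\rho)k,|T|)$, while $H_T(k)=\min(k,|T|)$. For the inverse, use
$$K^\top A^{-\top}-A^{-\top}Z=A^{-\top}(KA-AZ)^\top A^{-\top}.\qquad∎$$

In particular, suppose that $z\,p_i=\alpha_ip_{i+1}+\beta_ip_i+\gamma_ip_{i-1}$ with $p_{-1}=0$ and arbitrary complex coefficients. Then $A_{ij}=p_i(z_j)$ has growth at most $4$. The transforms of [12] at distinct nodes therefore have stable algorithms with $O(n\log n\log(n/\varepsilon))$ operations, with no positivity or separation assumption. For $A^{-1}x$, the error is at most $(\varepsilon+\omega)\|A^{-1}\|_F\|x\|$, and the operation count does not depend on the condition number.

## 7. Conclusion

We have shown that one rank inequality yields both an exact and a stable nearly linear algorithm, after precomputation. Every holonomic array in fixed dimension satisfies it, subject to (6) in the $q$-case. Since diagonal scaling preserves the inequality, the instability observed in [24] can be avoided throughout this class, under any normalization.

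Our constants are large, and we have not implemented the algorithms. For $Q$ itself, the stable bound is $O(n\log n\log(n/\varepsilon))$, so it does not reach the $O(n\log n)$ asked for in [24]. The method also leaves these questions:

- Can the precomputation be done in nearly linear time from the recurrences?
- Can a single nearly linear algorithm be both exact and stable for every matrix of bounded growth?
- Does $D_1TD_2$ have a stable nearly linear algorithm for every Toeplitz matrix $T$? Theorem 9 covers the case of holonomic entries.
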